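\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tD}{\tilde D}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\Bin}{Bin}

\title{Dictionary LASSO on a Sparse Random Graph:\\ Sharp Measurement Thresholds and Optimal Edge Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a signal that lives on the $p$ vertices of a random graph of constant mean degree $d>1$ and changes value across at most $s$ edges. How many Gaussian measurements are needed to recover it with the penalty $\|D\theta\|_1$, where $D$ is the incidence matrix? For large $d$, a bound on the condition number of $D$ stated by Liu, Yuan and Ye would give the LASSO order $s\log(p/s)$. Both that bound and this conclusion are false, and we determine the true answer. Put $L=\log(p/s)$ and $\gamma=d-1-\log d$, and set aside one measurement for each connected component. For $1\ll s\ll p$ we show: 1) exact recovery has a sharp threshold, which equals $sL^3/(2\gamma\log L)$ when $s\gg L/\log L$; 2) an explicit reweighting of the edges, computed from $D^+$ without knowledge of $s$ or $d$, lowers the threshold to $2sL^2/\gamma$, and no reweighting does better, even in the constant; and 3) with noise, the same two quantities give the exact asymptotic worst-case error when the regularization parameter exceeds an explicit level. The main tool is a sharp exponential tail bound for the column norms of $D^+$, which takes the place of the condition number.
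\end{abstract}

\section{Introduction}

Many signals become sparse only after a linear transformation $D\in\R^{m\times p}$. Given $\Phi\in\R^{n\times p}$ and $c=\Phi\theta^*+\epsilon$, such a signal is commonly estimated by least squares with the penalty $\|D\theta\|_1$. Liu, Yuan and Ye \cite{LYY} call this method the dictionary LASSO and analyze it through the condition number $\kappa$, the ratio of the largest to the smallest nonzero singular value of $D$. For Gaussian $\Phi$ and $r=\operatorname{rank}D$, their sufficient condition for recovering all signals with $\|D\theta^*\|_0\le s$ is
\begin{equation}\label{eq:LYY}
n+r-p\ \ge\ C\kappa^2 s\log(em/s).
\end{equation}
One of their two main examples is the \emph{random graph dictionary}. Its rows are independent, and each has the form $\one_u-\one_v$ for a uniformly chosen pair of distinct vertices. Theorem~4 of \cite{LYY} states that $\kappa$ is bounded with high probability once $m/p$ exceeds a constant. The random graph would then be as good a dictionary as the identity.

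That statement is incorrect, for reasons that are classical in random graph theory (Section~\ref{sec:kappa}). This alone says little about recovery, because \eqref{eq:LYY} is only a sufficient condition. We therefore ask how many measurements the random graph dictionary really needs. Rescaling the rows of $D$ does not change which signals are sparse, so we also ask how far rescaling can reduce this number. For positive weights $w_e$, put $\tD=\operatorname{diag}(w)D$ and consider
\begin{equation}\label{eq:lasso}
\min_\theta\ \tfrac12\|\Phi\theta-c\|^2+\lambda\|\tD\theta\|_1
\end{equation}
together with its noiseless form
\begin{equation}\label{eq:bp}
\min_\theta\ \|\tD\theta\|_1\quad\text{s.t.}\quad\Phi\theta=\Phi\theta^*.
\end{equation}

This paper answers both questions, with sharp constants, for every fixed mean degree $d>1$. Let $L=\log(p/s)$ and $\gamma=d-1-\log d$. In both cases the threshold for $n+r-p$ has the form $B\cdot L^2/(2\gamma)$, and the two factors come from different parts of the graph.
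\begin{itemize}
\item The factor $L^2/(2\gamma)$ comes from trees with about $L/(2\gamma)$ vertices that hang from the giant component by one edge. Changing a signal on such a tree costs little in the penalty, but has a large effect on the measurements.
\item The factor $B$ is asymptotically the largest value of $\|\tD\theta\|_1^2/\|\theta\|^2$ over sparse signals. With unit weights it comes from vertices of high degree and is about $sL/\log L$ for large $s$. Our weights reduce it to $4s$, the value for a signal that alternates along paths.
\end{itemize}
In particular, no choice of weights attains the order $sL$.

\subsection{Notations and Assumptions}

The rows of $D$ are the edges of a multigraph $G$ on $\{1,\dots,p\}$. For an edge $e=uv$ we put $\deg e=\deg u+\deg v$. For a set $T$ of edges, $\deg_Tv$ counts the edges of $T$ at $v$, and $\tD_T$ is the submatrix with rows in $T$. For a vertex set $S$, $\one_S$ is its indicator and $\Gamma(S)$ is the set of vertices outside $S$ with a neighbor in $S$. A signal is \emph{$s$-sparse} if $\|D\theta\|_0\le s$. The norm $\|\cdot\|$ is Euclidean.

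Limits are taken as $p\to\infty$, and ``whp'' means with probability tending to one. We write $X=O_P(a)$ if $X/a$ is bounded in probability. Constants may depend on $d$ and on other parameters declared fixed.

\begin{assumption}\label{ass}
Throughout the paper:
\begin{itemize}
\item $d>1$ is fixed, and $D$ is the random graph dictionary with $m=\lfloor dp/2\rfloor$ rows;
\item $s\to\infty$ and $s=o(p)$;
\item $n=p-r+\nu$ for a deterministic sequence $\nu\ge1$, and given $G$, the entries of $\Phi$ are independent $\mathcal N(0,1)$ variables.
\end{itemize}
\end{assumption}

We use the quantities
\[
\gamma=d-1-\log d,\qquad L=\log\frac ps,\qquad \Delta=\frac L{\log L},\qquad
B_s=\Big\lfloor\frac s\Delta\Big\rfloor\Delta^2+\Big(s-\Big\lfloor\frac s\Delta\Big\rfloor\Delta\Big)^2 .
\]
The number $B_s$ is the maximum of $\sum a_i^2$ subject to $0\le a_i\le\Delta$ and $\sum a_i\le s$. It lies between $\frac12s\min(s,\Delta)$ and $s\min(s,\Delta)$, so $s=o(B_s)$.

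Let $\xi\in(0,1)$ solve $1-\xi=e^{-d\xi}$. Whenever $2m/p\to d$, whp one component, the \emph{giant}, has $(\xi+o(1))p$ vertices and all others have $O(\log p)$ vertices \cite{ER}. A \emph{pendant tree} is a subset of the giant, with fewer than half of its vertices, that induces a tree and is joined to the rest by exactly one edge. This edge is its \emph{bridge}, and the endpoint of the bridge in the tree is its \emph{root}. Two pendant trees are either nested, or disjoint with no edge between them.

\subsection{Related Work}

For a fixed signal, the number of Gaussian measurements needed by a convex program is governed by the Gaussian width of a descent cone \cite{CRPW,ALMT}. For $\|D\theta\|_1$ the difficulty is to evaluate that width. Besides \eqref{eq:LYY}, there are upper bounds in terms of frame bounds \cite{KR}, of condition numbers restricted to a cone \cite{ALW}, and of the Gram matrix of the rows \cite{GKM}. For specific graphs, Needell and Ward \cite{NW} treated grids, and Cai and Xu \cite{CX} showed that the path needs order $\sqrt{sp}$ measurements up to a logarithmic factor. Kelner et al.\ \cite{KKMR} proved lower bounds against preconditioned $\ell_1$ penalties for specially constructed covariances. We know of no earlier determination of the threshold for a sparse random graph, even up to constants.

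The closest work is that of H\"utter and Rigollet \cite{HR} on denoising. They bound the error through the largest column norm of $D^+$ and a compatibility factor, which corresponds to our $B$. For Erd\H os--R\'enyi graphs they control the column norms by the spectral gap, in a regime where the graph is connected and the degree grows. From \cite{LYY,HR} we take the idea of moving the noise to the edges by $(D^+)^\top$. What is new is a sharp estimate for the distribution of the column norms and of their sums of squares at a vertex, the weights built from those sums, and matching lower bounds. The lower bounds combine a noise effect with a bias effect, in the spirit of Bellec \cite{Bellec}.

Sets of logarithmic size with few neighbors are known to be the bottlenecks of the giant. They make its mixing time of order $\log^2p$ \cite{FR,BKW}. The small Laplacian eigenvalues of sparse random graphs are studied further in \cite{DR,HMT}. Our Lemmas~\ref{lem:trap} and~\ref{lem:pendant} are versions of standard counts of such sets, with the constants that we need.

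\subsection{Organization}

Section~\ref{sec:simp} removes the kernel of $D$ from the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:kappa} discusses the condition number, and Section~\ref{sec:conc} concludes. The proofs are in the two appendices.

\section{Simplification}\label{sec:simp}

We use the reduction in \cite[Section 2]{LYY}. The kernel of $D$ consists of the vectors that are constant on each component, so $p-r$ is the number of components. Let $H=(\ker D)^\perp$, and let $\Pi=D^+D$ be the orthogonal projection onto $H$.

Almost surely $\Phi$ is injective on $\ker D$. Let the columns of $P\in\R^{n\times\nu}$ be an orthonormal basis of $(\Phi\ker D)^\perp$, chosen as a function of $\Phi|_{\ker D}$. Given $G$, the map
\[
Y=P^\top\Phi|_H:\ H\to\R^\nu
\]
is standard Gaussian, because $\Phi|_H$ and $\Phi|_{\ker D}$ are independent. The projection $\Pi$ maps $\ker\Phi$ bijectively onto $\ker Y$. Minimizing over $\ker D$ in \eqref{eq:lasso} shows that, for any solution $\hat\theta$, the vector $\hat\beta=\Pi\hat\theta$ solves
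\begin{equation}\label{eq:reduced}
\min_{\beta\in H}\ \tfrac12\|Y(\beta-\beta^*)-\epsilon'\|^2+\lambda\|\tD\beta\|_1,
\qquad \beta^*=\Pi\theta^*,\quad\epsilon'=P^\top\epsilon .
\end{equation}
Thus $\nu=n+r-p$, the left side of \eqref{eq:LYY}, is the effective number of measurements.

The small components play no part in our results. If $D$ is replaced by the incidence matrix of the giant, then $\nu=n-1$ and all results below hold unchanged. Indeed, the upper bounds pass to a subspace of $H$, and the constructions for the lower bounds take place inside the giant.

\section{Main Results}\label{sec:main}

Let $\phi_e$ be the column of $D^+$ indexed by the edge $e$, and put
\[
\rho_e=\|\phi_e\|,\qquad \Xi_v=\sum_{e\ni v}\rho_e^2 .
\]
We study the \emph{unit weights} $w_e=1$ and the \emph{balanced weights}
\begin{equation}\label{eq:weights}
w_e=\rho_e\sqrt{\frac{2}{\max(\Xi_u,\Xi_v)}},\qquad e=uv .
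\end{equation}
The balanced weights are positive and depend only on $G$. They satisfy $\sum_{e\ni v}w_e^2\le2$ at every vertex. For the two choices we define
\begin{equation}\label{eq:N}
N=\frac{BL^2}{2\gamma},\qquad
B=\begin{cases}B_s&\text{for unit weights,}\\ 4s&\text{for balanced weights.}\end{cases}
\end{equation}
The following estimate replaces a bound on the condition number.

\begin{theorem}\label{thm:tail}
Let $\chi_e=\rho_e^2/w_e^2$. For unit or balanced weights and every fixed $\gamma'\in(0,\gamma)$,
\[
\sum_e(\deg e)\exp(\gamma'\chi_e)=O_P(p).
\]
\end{theorem}

To see where $\gamma$ comes from, let $e$ be the bridge of a pendant tree $S$ with $k=O(\log p)$ vertices. Then $D\one_S$ has the single nonzero entry $\pm1$ at $e$. Hence
\begin{equation}\label{eq:bridge}
\phi_e=\pm\Pi\one_S,\qquad \rho_e^2=(1+o(1))k .
\end{equation}
The expected number of such trees is of order $pe^{-\gamma k}k^{-3/2}$. Theorem~\ref{thm:tail} says that no other structure in the graph produces a heavier exponential tail.

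\subsection{Noiseless Case $\epsilon=0$}

\begin{theorem}\label{thm:unit}
Use unit weights, let $N=B_sL^2/(2\gamma)$, and fix $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\nu\ge(1+\delta)N$, then whp every $s$-sparse $\theta^*$ is the unique solution of \eqref{eq:bp}.
\item[(b)] If $\nu\le(1-\delta)N$, then there is an $s$-sparse $\theta^*$, chosen without seeing $\Phi$, that whp is not a solution of \eqref{eq:bp}.
\end{itemize}
\end{theorem}

In the two main ranges of $s$ the threshold is
\[
N=\frac{s^2\log^2(p/s)}{2(d-1-\log d)}\quad(s\le\Delta),\qquad
N\sim\frac{s\log^3(p/s)}{2(d-1-\log d)\log\log(p/s)}\quad(s\gg\Delta).
\]
The signal in (b) does not depend on $\Phi$. So recovering all signals at once costs no more, to first order, than recovering the hardest single signal.

The failure of the order $sL$ is not confined to special signals. For unit weights and $1\le b=o(p)$, Lemmas~\ref{lem:pendant} and~\ref{lem:lower} show that any nonzero signal chosen without seeing $\Phi$, with $\|D\theta^*\|_1^2\ge b\|\theta^*\|^2$, needs $\nu\ge(1-o(1))\,b\log^2(p/b)/(2\gamma)$. Even a single spike at a non-isolated vertex needs at least order $\log^2p$.

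\begin{theorem}\label{thm:weights}
Let $N=2sL^2/\gamma$ and fix $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\nu\ge(1+\delta)N$, then with the balanced weights, whp every $s$-sparse $\theta^*$ is the unique solution of \eqref{eq:bp}.
\item[(b)] Let $\nu\le(1-\delta)N$. For any positive weights that depend on $G$, $s$ and $n$, there is an $s$-sparse $\theta^*$, chosen without seeing $\Phi$, that whp is not a solution of \eqref{eq:bp}.
\end{itemize}
\end{theorem}

Thus the single formula \eqref{eq:weights} is asymptotically optimal at every sparsity level $1\ll s\ll p$. For $s\gg\Delta$ it saves a factor $L/(4\log L)$ over unit weights.

\subsection{Noisy Case $\epsilon\ne0$}

Let $\epsilon\sim\mathcal N(0,\sigma^2\mathbf I_n)$ be independent of $\Phi$, with $\sigma>0$. For given $G$, $\Phi$ and $\epsilon$, define
\[
\mathcal E(\lambda)=\sup\|\Pi(\hat\theta-\theta^*)\|,\qquad \lambda_*=\sigma L\sqrt{\frac{\nu}{2\gamma}},
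\]
where the supremum is over all $s$-sparse $\theta^*$ and all solutions $\hat\theta$ of \eqref{eq:lasso}.

\begin{theorem}\label{thm:noise}
Use unit or balanced weights, let $N$ be as in \eqref{eq:N}, and fix $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\nu/N\to\infty$, then whp, uniformly over $\lambda\ge(1+\delta)\lambda_*$,
\[
\mathcal E(\lambda)=(1+o(1))\,\frac{\lambda}{\lambda_*}\,\sigma\sqrt{\frac N\nu}.
\]
\item[(b)] If $\nu\le(1-\delta)N$, then whp $\mathcal E(\lambda)=\infty$ for every $\lambda>0$.
\end{itemize}
\end{theorem}

For well-conditioned dictionaries, \cite{LYY} obtains consistency from $s\log p=o(n)$. On the giant component that condition is not enough. For example, if $s\approx\sqrt p$ and $n\approx s\log^{3/2}p$, part (b) applies to both choices of weights.

\section{The Condition Number of $D$}\label{sec:kappa}

The giant contains vertices of unbounded degree and long pendant paths. These facts are classical. We record their consequence because it contradicts \cite[Theorem 4]{LYY}.

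\begin{proposition}\label{prop:kappa}
There is $c_d>0$ such that whp $\kappa^2\ge c_d\log^3p/\log\log p$.
\end{proposition}

The proof in \cite{LYY} rescales the rows of $D$ to be isotropic and applies a singular value bound for matrices with sub-Gaussian rows. The constants in that bound depend on the sub-Gaussian norm of a row. A rescaled row has a marginal of size about $\sqrt{p/2}$ with probability $2/p$, so this norm is at least of order $\sqrt{p/\log p}$ and cannot be treated as a constant.

Inserting the true $\kappa$ into \eqref{eq:LYY} does not give the right answer either. By Proposition~\ref{prop:kappa}, the resulting requirement exceeds the threshold of Theorem~\ref{thm:unit} by a factor of order at least $\log p$.

\section{Conclusion and Future Work}\label{sec:conc}

We determined the number of Gaussian measurements needed by the dictionary LASSO on a random graph of constant mean degree $d>1$, both for unit weights and for the best weights. The thresholds are governed by the column norms of $D^+$, and both exceed the LASSO order by an unbounded factor.

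Our results are asymptotic. They need $L$ to be large compared with $d$, and convergence may be slow. We have not treated growing $d$, or the noisy error above the threshold when $\lambda\le\lambda_*$. It would also be interesting to know on which other graphs the weights \eqref{eq:weights} are close to optimal.

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:tail}}

Lemma~\ref{lem:deg} controls the degrees. Lemma~\ref{lem:trap} shows that connected sets with few neighbors are rare, at exponential rate almost $\gamma$. Lemma~\ref{lem:col} is the main step: it shows that $\rho_e$ and $\Xi_v$ can be large only at such a set or at a vertex of high degree.

\begin{lemma}\label{lem:deg}
(a) For each fixed $t$, $\E\exp(t\deg v)=O(1)$ and $\E\exp(t\deg e)=O(1)$. In particular, whp all vertex degrees are at most $\log p$.

(b) Whp, $\max_{|T|\le s}\sum_v(\deg_Tv)^2\le(1+o(1))B_s$.
\end{lemma}

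\begin{proof}
We have $\deg v\sim\Bin(m,2/p)$, and $\deg e$ is stochastically at most $2+2\Bin(m,4/p)$. This gives (a), the last claim by Markov's inequality with $t=2$.

For (b), the expected number of $k$-sets of vertices that span at least $2k$ edges is at most
\[
\binom pk\binom m{2k}(k/p)^{4k}\le(Ck/p)^k .
\]
So there is $c_0>0$ such that whp every set $U$ with $|U|\le c_0p$ spans at most $2|U|$ edges. Fix $\delta\in(0,1)$. Since $\Pp(\deg v=j)\le d^j/j!$,
\[
\E\sum_v(\deg v)^2\,\one\{\deg v>(1+\delta)\Delta\}\le pe^{-(1+\delta-o(1))L}=o(s).
\]
Hence whp the vertices of degree above $(1+\delta)\Delta$ contribute at most $s$, for every $T$.

Given $T$, let $U=\{v:\deg_Tv\ge4/\delta\}$. Vertices outside $U$ contribute at most $8s/\delta$. Also $|U|\le\delta s/2$, so $\sum_{v\in U}\deg_Tv\le s+2|U|\le(1+\delta)s$. By the extremal description of $B_s$, the vertices of $U$ with degree at most $(1+\delta)\Delta$ contribute at most $(1+\delta)^2B_s$. The claim follows because $s=o(B_s)$ and $\delta$ is arbitrary.
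\end{proof}

For $\eta\in(0,1)$, call a vertex set $S$ a \emph{trap} if $G[S]$ is connected, $|S|\le\frac23\xi p$, and $|\Gamma(S)|\le\eta|S|$. Given a constant $K$, let $k(v)$ be the largest size of a trap that contains $v$ and has at most $K\log p$ vertices. Put $k(v)=0$ if there is none.

\begin{lemma}\label{lem:trap}
For every $\gamma''\in(0,\gamma)$ there are $\eta$ and $K$ such that whp no trap has more than $K\log p$ vertices, and $\E\exp(\gamma''k(v))=O(1)$.
\end{lemma}

\begin{proof}
Let $\Pp'$ be the model in which the number of rows is Poisson with mean $m$. Then $\Pp$ is $\Pp'$ conditioned on having $m$ rows, an event of probability $\Theta(p^{-1/2})$. Under $\Pp'$, pairs of vertices are adjacent independently with probability $q=d/p+O(p^{-2})$. Fix a set $S$ of size $k$ and put $\pi_k=1-(1-q)^k$. Then $|\Gamma(S)|\sim\Bin(p-k,\pi_k)$, independently of $G[S]$.

\emph{Large traps.} We have $\Pp'(G[S]\text{ connected})\le\pi_k^{k-1}$, by an argument from \cite{BCS}. Breadth-first search from a fixed vertex has the same law in $G[S]$ as in the directed graph on $S$ with independent arcs of probability $q$. In the directed graph, the search reaches every vertex only if each of the other $k-1$ vertices has an incoming arc, and these events are independent.

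Using $\binom pk\binom{p-k}i=\binom p{k+i}\binom{k+i}k$, the expected number of traps of size $k$ is at most
\[
\binom pk\pi_k^{k-1}\sum_{i\le\eta k}\binom{p-k}i\pi_k^i(1-\pi_k)^{p-k-i}
\le\frac1{\pi_k}\binom{k+\lfloor\eta k\rfloor}{k}\,\Pp\big(\Bin(p,\pi_k)\le(1+\eta)k\big).
\]
The function $(1-e^{-dx})/x$ is strictly decreasing and equals $1$ at $\xi$. So there is $c_1>0$ with $p\pi_k\ge(1+2c_1)k$ for all $k\le\frac23\xi p$ and large $p$. By Chernoff's bound, the last probability is at most $e^{-2c_2k}$ whenever $\eta\le c_1$, where $c_2>0$ depends only on $d$. For small $\eta$ the binomial coefficient is at most $e^{c_2k}$. Since $1/\pi_k\le p$, the expected number is at most $pe^{-c_2k}$. With $K=3/c_2$, a trap with more than $K\log p$ vertices has $\Pp'$-probability $O(p^{-2})$, and hence $\Pp$-probability $o(1)$.

\emph{Small traps.} Let $k\le K\log p$, so that $(p-k)\pi_k=dk+o(1)$. A binomial variable $X$ satisfies $\Pp(X\le a)\le\eta^{-a}e^{-(1-\eta)\E X}$. With Cayley's formula this gives
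\[
\Pp'(S\text{ is a trap})\le Ck^{k-2}(d/p)^{k-1}e^{-(d-\eta')k},\qquad\eta'=\eta\,(d+\log(1/\eta)).
\]
This event depends only on the rows that meet $S$. The number of other rows is an independent Poisson variable whose point probabilities are $O(p^{-1/2})$. So conditioning on $m$ rows increases the probability by at most a constant factor. Summing over the $\binom{p-1}{k-1}$ sets that contain $v$, and using $k^{k-1}/k!\le e^k$, we obtain
\[
\Pp(k(v)=k)\le Ce^{-(\gamma-\eta')k}.
\]
It remains to take $\eta$ so small that $\eta'<\gamma-\gamma''$.
\end{proof}

\begin{lemma}\label{lem:col}
Take $\eta,K$ from Lemma~\ref{lem:trap} and put $C_1=40/\eta^2$. Whp, for every vertex $v$ and every edge $e\ni v$,
\[
\max\big(\rho_e^2,\ \tfrac12\Xi_v\big)\le k(v)+3C_1\deg v .
\]
\end{lemma}

\begin{proof}
We work on the event that all traps have at most $K\log p$ vertices, all degrees are at most $\log p$, and the components have the sizes given in Section~1.1. Let $\mathcal C$ be the component of $v$, and let $\Lap=D^\top D$. For $e=uv$, the vector $\phi_e=\pm\Lap^+(\one_v-\one_u)$ is supported on $\mathcal C$ and has mean zero. We regard all functions as defined on $\mathcal C$. Put
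\[
\vec\phi(x)=(\phi_e(x))_{e\ni v},\qquad F(x)=\|\vec\phi(x)\|,\qquad\text{so that}\quad\Xi_v=\|F\|^2 .
\]

\emph{Step 1: pointwise bounds.} By symmetry of $\Lap^+$, the difference $\phi_e(x)-\phi_e(y)$ is the signed current through $e$ in the unit electrical flow from $x$ to $y$. This flow is acyclic, so it is a convex combination of simple paths. A simple path uses at most two edges at $v$. Hence
\begin{equation}\label{eq:osc}
|\phi_e(x)-\phi_e(y)|\le1,\qquad\|\vec\phi(x)-\vec\phi(y)\|\le\sqrt2 .
\end{equation}
Averaging over $y$ gives $|\phi_e|\le1$ and $F\le\sqrt2$. If $\mathcal C$ is not the giant, then it is a trap, so $k(v)=|\mathcal C|$ and the lemma follows. From now on $\mathcal C$ is the giant.

\emph{Step 2: level sets.} Let $f$ be $F$ or one of the functions $\pm\phi_e$ with $e\ni v$. Then
\begin{equation}\label{eq:subharm}
(\Lap f)(x)\le0\ \text{ for }x\notin\{v\}\cup\Gamma(\{v\}),\qquad\sum_x\big((\Lap f)(x)\big)_+\le2\deg v .
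\end{equation}
This is clear for $\pm\phi_e$. For $F$, choose a unit vector $\zeta$ with $\langle\zeta,\vec\phi(x)\rangle=F(x)$. Since $F(y)\ge\langle\zeta,\vec\phi(y)\rangle$ for all $y$,
\[
(\Lap F)(x)\le\langle\zeta,(\Lap\vec\phi)(x)\rangle\le\sum_{e\ni v}|(\Lap\phi_e)(x)|,
\]
which gives \eqref{eq:subharm}.

Let $t_f$ be a median of $f$ on $\mathcal C$, and let $S_t=\{x\in\mathcal C:f(x)>t_f+t\}$. We claim that
\begin{equation}\label{eq:level}
|S_t|\le k(v)+C_1(1+1/t)\deg v\qquad(t>0).
\end{equation}
For $t\ge0$ we have $|S_t|\le|\mathcal C|/2$. The sum of $\Lap f$ over a component of $G[S_t]$ equals the sum of the drops of $f$ along the edges leaving that component. There is at least one such edge, and every drop is positive. By \eqref{eq:subharm}, each component therefore contains $v$ or a neighbor of $v$, so $S_t\cup\{v\}$ is connected. By \eqref{eq:subharm} again, the drops along all edges leaving $S_t$ add up to at most $2\deg v$.

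Suppose that $|S_t|>k(v)+2\deg v/\eta$, since otherwise \eqref{eq:level} holds. The connected set $S_t\cup\{v\}$ has more than $k(v)$ and at most $\frac23\xi p$ vertices, and it is not a trap. Therefore
\[
|\Gamma(S_t)|>\eta|S_t|-\deg v\ge\eta|S_t|/2 .
\]
At most $\eta|S_t|/4$ edges leaving $S_t$ have a drop larger than $8\deg v/(\eta|S_t|)$. It follows that
\[
|S_{t'}|\ge(1+\eta/4)|S_t|\qquad\text{for}\quad t'=t-\frac{8\deg v}{\eta|S_t|}.
\]
This step can be repeated as long as the level is nonnegative. The sets cannot grow forever, so the level eventually becomes negative. Thus
\[
t\le\frac{8\deg v}{\eta|S_t|}\sum_{i\ge0}(1+\eta/4)^{-i}\le\frac{C_1\deg v}{|S_t|},
\]
which proves \eqref{eq:level}.

\emph{Step 3: integration.} With $a=\max f-t_f$, the bound \eqref{eq:level} gives
\begin{equation}\label{eq:int}
\|(f-t_f)_+\|^2=\int_0^a2t|S_t|\,dt\le a^2k(v)+C_1(a^2+2a)\deg v .
\end{equation}
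Apply this to $\phi_e$ and $-\phi_e$, with medians $t_e$ and $-t_e$. By \eqref{eq:osc}, the two values of $a$ have sum at most $1$. Since $\phi_e$ has mean zero,
\[
\rho_e^2\le\|\phi_e-t_e\|^2\le k(v)+3C_1\deg v .
\]

For $F$ we must first show that the median is small. Integrating the minimum of $p$ and the bound \eqref{eq:level} over $0<t\le1$ gives $\|\phi_e-t_e\|_1=O(\log^2p)$. As $\phi_e$ has mean zero, $\|\phi_e\|_1\le2\|\phi_e-t_e\|_1$. Hence $\|F\|_1=O(\log^3p)$ and $0\le t_F\le2\|F\|_1/|\mathcal C|$. Now use $F^2\le(F-t_F)_+^2+2t_FF$ and \eqref{eq:int} with $a\le\sqrt2$:
\[
\Xi_v\le2k(v)+5C_1\deg v+O(p^{-1}\log^6p)\le2k(v)+6C_1\deg v.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:tail}}
\begin{proof}
Choose $\gamma''\in(\gamma',\gamma)$ in Lemma~\ref{lem:trap}. For $e=uv$, the number $\chi_e$ equals $\rho_e^2$ or $\frac12\max(\Xi_u,\Xi_v)$. In either case Lemma~\ref{lem:col} gives, whp for all $e$,
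\[
(\deg e)\exp(\gamma'\chi_e)\le\sum_{v\in e}\exp(\gamma'k(v))\exp(C\deg e)
\le\sum_{v\in e}\Big(\frac{\exp(\gamma''k(v))}{\deg v}+\exp(C'\deg e)\Big).
\]
The second step is Young's inequality with exponent $\gamma''/\gamma'$, together with $\deg v\le\deg e$. The sum over $e$ of the right side is at most $\sum_v\exp(\gamma''k(v))+2\sum_e\exp(C'\deg e)$. This has expectation $O(p)$ by Lemmas~\ref{lem:deg} and~\ref{lem:trap}.
\end{proof}

\section*{Appendix B. Proofs of Theorems~\ref{thm:unit}--\ref{thm:noise} and Proposition~\ref{prop:kappa}}

Let $g$ be a standard Gaussian vector in $\R^p$, independent of $G$. For a closed subset $\mathcal A$ of the unit sphere of $H$, put $\width(\mathcal A)=\E_g\max_{h\in\mathcal A}\langle g,h\rangle$. We use Gordon's inequalities \cite{G85,G88}, combined with Gaussian concentration. Given $G$ and $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$:
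\begin{align}
\min_{h\in\mathcal A}\|Yh\|&\ge\sqrt{\nu-1}-\width(\mathcal A)-t,\label{eq:G1}\\
\max_{h\in\mathcal A}\|Yh\|&\le\sqrt\nu+\width(\mathcal A)+t,\label{eq:G2}\\
\min_{\|a\|=1}\ \max_{h\in\mathcal A}\langle a,Yh\rangle&\ge\width(\mathcal A)-\sqrt\nu-t.\label{eq:G3}
\end{align}

\begin{lemma}\label{lem:upper}
Use unit or balanced weights. Fix $\delta>0$, put $\tau=(1+\delta)L/\sqrt{2\gamma}$, and let
\[
R(g)=\max_{|T|=s}R_T(g),\qquad R_T(g)=\max_{h\in H,\ \|h\|\le1}\big(\langle g,h\rangle-\tau\|\tD_{T^c}h\|_1\big).
\]
Then whp $G$ has the following properties:
\begin{itemize}
\item[(a)] $\|\tD_Th\|_1\le(1+o(1))\sqrt B\,\|h\|$ for all $h$ and all $|T|=s$;
\item[(b)] $\E_gR(g)=O(\sqrt{BL})=o(\sqrt N)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a_T(v)=\sum_{e\in T,\,e\ni v}w_e$. Then
\begin{equation}\label{eq:aT}
\sum_va_T(v)^2\le(1+o(1))B .
\end{equation}
For unit weights this is Lemma~\ref{lem:deg}(b). For balanced weights, Cauchy--Schwarz gives $a_T(v)^2\le2\deg_Tv$, and these bounds sum to $4s$. Since $\|\tD_Th\|_1\le\sum_va_T(v)|h_v|$, part (a) follows.

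For (b), put $z_e=\langle g,\phi_e\rangle/w_e\sim\mathcal N(0,\chi_e)$. For $h\in H$ we have $h=D^+Dh$, so $\langle g,h\rangle=\langle z,\tD h\rangle$. Write $z=z^<+z^>$, where $z^<$ is $z$ with each entry clipped to $[-\tau,\tau]$. Let $\gamma'=\gamma/(1+\delta)^2$, so that $\tau\sqrt{2\gamma'}=L$. Split $T$ into $T_1=\{e\in T:\chi_e\le L/\gamma'\}$ and $T_2=T\setminus T_1$. Then
\begin{equation}\label{eq:three}
R_T(g)\le\|\tD^\top z^>\|+\|\tD_{T_2}^\top z^<_{T_2}\|+\|\tD_{T_1}^\top z^<_{T_1}\| .
\end{equation}
Theorem~\ref{thm:tail}, applied with an exponent slightly larger than $\gamma'$, gives
\[
Q:=e^{-L}\sum_e(\deg e)\,\chi_e\exp(\gamma'\chi_e)=O_P(s).
\]
In particular $Q\le BL$ whp. Since $w_e^2\le2$, Cauchy--Schwarz at each vertex gives $\|\tD^\top y\|^2\le2\sum_e(\deg e)y_e^2$ for every $y\in\R^m$.

We bound the second moments of the three terms in \eqref{eq:three}. For the first, the inequality $\tau^2/(2\chi_e)+\gamma'\chi_e\ge\tau\sqrt{2\gamma'}=L$ gives
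\[
\E_g(z_e^>)^2\le\chi_e\exp\big(-\tau^2/(2\chi_e)\big)\le\chi_e\exp(\gamma'\chi_e-L).
\]
So its second moment is at most $2Q$. The same bound holds for the second term, because $\E_g(z_e^<)^2\le\chi_e$ and $\exp(\gamma'\chi_e-L)>1$ on $T_2$. For the third, Minkowski's inequality bounds the $L^2$ norm of the coordinate at $v$ by $a_T(v)\sqrt{L/\gamma'}$. By \eqref{eq:aT}, its second moment is $O(BL)$.

Thus $\E_gR_T=O(\sqrt{BL})$, uniformly in $T$. Each $R_T$ is $1$-Lipschitz in $g$. Gaussian concentration now yields
\[
\E_gR\le\max_T\E_gR_T+\sqrt{2\log\tbinom ms}=O(\sqrt{BL}).\qedhere
\]
\end{proof}

For a fixed $\zeta>0$, let $\mathcal A_\zeta$ be the set of unit vectors $h\in H$ such that $\|\tD_{T^c}h\|_1\le\zeta\sqrt B$ for some $|T|=s$. On this set $\langle g,h\rangle\le\tau\zeta\sqrt B+R(g)$. Since $\delta$ in Lemma~\ref{lem:upper} is arbitrary, whp
\begin{equation}\label{eq:width}
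\width(\mathcal A_\zeta)\le(\zeta+o(1))\sqrt N .
\end{equation}

\begin{lemma}\label{lem:pendant}
Let $1\le k=O(\log p)$, and let $\mathcal T$ be a family of rooted trees on $\{1,\dots,k\}$ that is closed under relabeling. Put $\mu=\xi pe^{-(1+\gamma)k}|\mathcal T|/k!$. If $\mu\to\infty$, then whp there are $(1+o(1))\mu$ pendant trees with shape in $\mathcal T$.
\end{lemma}

\begin{proof}
Let $X$ count the $k$-sets $S$ with the following two properties. First, the rows meeting $S$ form a tree of shape in $\mathcal T$ together with one edge from its root to a vertex $u\notin S$. Second, the component of $u$ in $G-S$ has more than $\xi p/2$ vertices. Whp $X$ is the number in the lemma.

Given the rows that meet $S$, the graph $G-S$ follows our model with $p-k$ vertices and $m-k$ rows. So the second property has conditional probability $\xi+o(1)$. Since $de^{-d}=e^{-(1+\gamma)}$,
\[
\E X=\binom pk|\mathcal T|\,(p-k)\,\frac{m!}{(m-k)!}\binom p2^{-k}
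\left(\frac{\binom{p-k}2}{\binom p2}\right)^{m-k}(\xi+o(1))=(1+o(1))\mu .
\]
Two distinct counted sets are disjoint and nonadjacent. Indeed, they have equal size, and each is cut off by a single edge from a component with more than $2k$ vertices. After both are removed, both attachment vertices must lie in components with more than $\xi p/2-k$ vertices. For two independent uniform vertices this has probability $\xi^2+o(1)$. The same computation therefore gives $\E X(X-1)\le(1+o(1))\mu^2$. Chebyshev's inequality completes the proof.
\end{proof}

We use three families.
\begin{itemize}
\item Stars rooted at the center have $|\mathcal T|/k!=1/(k-1)!$. The root has degree $k$ in $G$.
\item Paths rooted at an end have $|\mathcal T|/k!=1$.
\item For fixed $\ell\ge0$, a tree with a \emph{stem of length $\ell$} consists of a path of $\ell$ vertices starting at the root, followed by an arbitrary rooted tree on $j=k-\ell$ vertices. The $\ell$ stem vertices have degree two in $G$. Here $|\mathcal T|/k!=j^{j-1}/j!$, so $\mu=\Theta(pe^{-\gamma k}k^{-3/2})$.
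\end{itemize}
In particular, let $1\le b=o(p)$ and $\Lambda=\log(p/b)$. Then for fixed $\ell\ge0$, whp
\begin{equation}\label{eq:many}
\text{there are }be^{(1/2-o(1))\Lambda}\text{ pendant trees of size }\lfloor\Lambda/(2\gamma)\rfloor\text{ with a stem of length }\ell .
\end{equation}

\begin{lemma}\label{lem:lower}
Let $1\le b=o(p)$ and $\Lambda=\log(p/b)$, and fix $\delta\in(0,1)$. Suppose that $G$, the weights and $\theta^*\ne0$ are given and satisfy:
\begin{itemize}
\item[(i)] $\|\tD\theta^*\|_1\ge\sqrt b\,\|\theta^*\|$;
\item[(ii)] there are $M\ge be^{(1/2-o(1))\Lambda}$ pendant trees $S_1,\dots,S_M$ of a common size $k=(1+o(1))\Lambda/(2\gamma)$, whose bridges have weight at most $1$.
\end{itemize}
If $\nu\le(1-\delta)b\Lambda^2/(2\gamma)$, then whp $\theta^*$ is not a solution of \eqref{eq:bp}.
\end{lemma}

\begin{proof}
Put $\beta=\Pi\theta^*/\|\Pi\theta^*\|$, so that $\|\tD\beta\|_1\ge\sqrt b$. Let $J=\lceil b\Lambda^2\rceil$, and let $\mathcal V$ be the finite set of vectors
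\[
y=\frac{\sqrt b}{2J}\Big(\sum_{j\in I_+}\one_{S_j}-\sum_{j\in I_-}\one_{S_j}\Big),
\]
where $I_+$ and $I_-$ are disjoint sets of $J$ indices. The trees are disjoint and lie in the giant. Hence $y\in H$, $\|\tD y\|_1\le\sqrt b$, and $\|y\|^2=bk/(2J)=o(1)$. Let
\[
\mathcal A=\{(y-\beta)/\|y-\beta\|:y\in\mathcal V\}.
\]

The sums $\langle g,\one_{S_j}\rangle$ are independent $\mathcal N(0,k)$ variables. For fixed $a\in(0,1)$, the number of them that exceed $a\sqrt{k\Lambda}$ is binomial with mean $Me^{-(a^2/2+o(1))\Lambda}$, which is much larger than $J$. The same holds for the number below $-a\sqrt{k\Lambda}$. So whp some $y\in\mathcal V$ has $\langle g,y\rangle\ge a\sqrt{bk\Lambda}$. Moreover $\langle g,\beta\rangle=O_P(1)$ and $\|y-\beta\|=1+o(1)$. The maximum of $\langle g,\cdot\rangle$ over $\mathcal A$ is within $O_P(1)$ of its mean. Therefore
\[
\width(\mathcal A)\ge(1-o(1))\,\Lambda\sqrt{b/(2\gamma)} .
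\]

By \eqref{eq:G3}, whp the finite set $Y\mathcal A$ lies in no closed half-space through the origin, so it generates $\R^\nu$ as a convex cone. In particular, $Y\beta=tY(\bar y-\beta)$ for some $t\ge0$ and some $\bar y$ in the convex hull of $\mathcal V$. The vector $\beta'=t\bar y/(1+t)$ then satisfies $Y\beta'=Y\beta$ and $\|\tD\beta'\|_1<\sqrt b\le\|\tD\beta\|_1$. By Section~\ref{sec:simp}, $\theta^*$ is not a solution.
\end{proof}

\noindent{\bf Proof of Theorems~\ref{thm:unit}(a) and~\ref{thm:weights}(a)}
\begin{proof}
Fix $1<\zeta<\sqrt{1+\delta}$. By \eqref{eq:width} and \eqref{eq:G1}, whp $\ker Y$ does not meet $\mathcal A_\zeta$. Let $\theta^*$ be $s$-sparse, and let $T$ be a set of $s$ edges containing the support of $D\theta^*$. Suppose that $h'\in\ker\Phi$ and $\|\tD(\theta^*+h')\|_1\le\|\tD\theta^*\|_1$. Then $h=\Pi h'\in\ker Y$, and Lemma~\ref{lem:upper}(a) gives
\[
\|\tD_{T^c}h\|_1\le\|\tD_Th\|_1\le\zeta\sqrt B\,\|h\| .
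\]
Hence $h=0$, and so $h'=0$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:unit}(b)}
\begin{proof}
Fix $a\in(0,1)$ with $a^2>1-\delta$. Put $j=\lfloor s/\Delta\rfloor$, $k_1=\lfloor a\Delta\rfloor$ and $k_2=\lfloor a(s-j\Delta)\rfloor$. For stars with $1\le k\le a\Delta$ vertices, the mean in Lemma~\ref{lem:pendant} satisfies $\mu\ge se^{(1-a-o(1))L}$. So whp there are more than $s$ pendant stars of each nonzero size $k_1,k_2$. Choose $j$ of size $k_1$. They cover at most $s$ vertices, so if $k_2>0$ we can add a disjoint one of size $k_2$.

Let $\theta^*_v=\deg v$ at the roots of the chosen stars, and $\theta^*_v=0$ elsewhere. The roots are pairwise nonadjacent, so
\[
\|D\theta^*\|_0=jk_1+k_2\le s,\qquad\|D\theta^*\|_1=\|\theta^*\|^2=jk_1^2+k_2^2=:b .
\]
We have $a^2B_s-2s\le b\le a^2B_s$. Thus $b=(a^2+o(1))B_s=o(p)$ and $\log(p/b)=(1+o(1))L$. Lemma~\ref{lem:lower} applies with a smaller $\delta$, and its condition (ii) is \eqref{eq:many} with $\ell=0$.
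\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:weights}(b)}
\begin{proof}
Fix $\ell$ with $\ell/(\ell+1)>1-\delta$. Put $j=\lfloor s/(\ell+1)\rfloor$ and $b=4\ell j$, so that $\Lambda=\log(p/b)=(1+o(1))L$. Take the trees in \eqref{eq:many}, and let $k$ be their size. In each tree, $\ell+1$ edges meet the stem. Label the tree by the smallest weight of these edges. Multiplying all weights by a constant does not change \eqref{eq:bp}, so we may assume that the $j$th largest label is $1$.

On each of the $j$ trees with the largest labels, let $\theta^*$ alternate between $1$ and $-1$ along the stem. Let $\theta^*$ vanish elsewhere. Then
\[
\|D\theta^*\|_0=(\ell+1)j\le s,\qquad\|\theta^*\|^2=\ell j,\qquad\|\tD\theta^*\|_1\ge2\ell j=\sqrt b\,\|\theta^*\| .
\]
In each remaining tree, the lightest edge meeting the stem has weight at most $1$. It is the bridge of a pendant tree with between $k-\ell$ and $k$ vertices. At least a fraction $1/(\ell+1)$ of these pendant trees have the same size. So both conditions of Lemma~\ref{lem:lower} hold. The claim follows because
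\[
\frac{b\Lambda^2}{2\gamma}=\Big(\frac{\ell}{\ell+1}+o(1)\Big)\frac{2sL^2}{\gamma}.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:noise}}
\begin{proof}
(a) The vector $\epsilon'$ in \eqref{eq:reduced} is $\mathcal N(0,\sigma^2\mathbf I_\nu)$ and independent of $Y$. So we may write $Y^\top\epsilon'=\|\epsilon'\|\Pi g$, and whp $\|\epsilon'\|=(1+o(1))\sigma\sqrt\nu$. Note that $\lambda_*\sqrt B=\sigma\sqrt{\nu N}$. Our goal is therefore $\mathcal E(\lambda)=(1+o(1))\lambda\sqrt B/\nu$.

Apply Lemma~\ref{lem:upper} with $\delta/3$, and put $c_3=\delta/(2+2\delta)$. Whp $\|\epsilon'\|\tau\le(1+\delta/2)\lambda_*\le(1-c_3)\lambda$, and $R(g)=o(\sqrt N)$ by Markov's inequality. Hence, for all $h\in H$, all $|T|=s$ and all $\lambda\ge(1+\delta)\lambda_*$,
\begin{equation}\label{eq:noise}
|\langle\epsilon',Yh\rangle|\le(1-c_3)\lambda\|\tD_{T^c}h\|_1+o(1)\,\lambda\sqrt B\,\|h\| .
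\end{equation}
By \eqref{eq:G1}, \eqref{eq:G2} and \eqref{eq:width}, whp also
\begin{equation}\label{eq:iso}
\|Yh\|=(1+o(1))\sqrt\nu\quad\text{uniformly over }h\in\mathcal A_{2/c_3}.
\end{equation}

\emph{Upper bound.} Let $h=\hat\beta-\beta^*$, and let $T$ be a set of $s$ edges containing the support of $D\theta^*$. The optimality condition for \eqref{eq:reduced} is
\begin{equation}\label{eq:kkt}
Y^\top(\epsilon'-Yh)=\lambda\tD^\top z,\qquad\|z\|_\infty\le1,\quad\langle z,\tD\hat\beta\rangle=\|\tD\hat\beta\|_1 .
\end{equation}
We have $\langle z,\tD h\rangle\ge\|\tD\hat\beta\|_1-\|\tD\beta^*\|_1\ge\|\tD_{T^c}h\|_1-\|\tD_Th\|_1$. Take the inner product of \eqref{eq:kkt} with $h$, and use \eqref{eq:noise} and Lemma~\ref{lem:upper}(a):
\[
\|Yh\|^2+c_3\lambda\|\tD_{T^c}h\|_1\le(1+o(1))\lambda\sqrt B\,\|h\| .
\]
If $h\ne0$, this shows that $h/\|h\|\in\mathcal A_{2/c_3}$. Then \eqref{eq:iso} gives $\|h\|\le(1+o(1))\lambda\sqrt B/\nu$.

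\emph{Lower bound.} For each fixed $a<1$, whp there is an $s$-sparse unit vector $\beta\in H$ with $\|\tD\beta\|_1\ge(a-o(1))\sqrt B$. For unit weights, project and normalize the signal from the proof of Theorem~\ref{thm:unit}(b). For balanced weights, do the same with the alternating signal from the proof of Theorem~\ref{thm:weights}(b), without rescaling the weights. By \eqref{eq:bridge}, all edges meeting a stem have $\rho_e^2=(1+o(1))k$. So $w_e=1+o(1)$ on the $\ell-1$ edges joining two stem vertices, and
\[
\|\tD\beta\|_1\ge(1-o(1))\frac{2(\ell-1)j}{\sqrt{\ell j}}=(1-o(1))\frac{\ell-1}{\sqrt{\ell(\ell+1)}}\sqrt{4s}.
\]
A large fixed $\ell$ gives the claim.

Now take $\theta^*=A\beta$. The upper bound on $\|h\|$ does not depend on $A$. For large $A$, the vector $\tD\hat\beta$ therefore has the same signs as $\tD\beta$ on the support of $\tD\beta$, so $\langle z,\tD\beta\rangle=\|\tD\beta\|_1$. Take the inner product of \eqref{eq:kkt} with $\beta$. Since $\beta\in\mathcal A_{2/c_3}$, the bounds \eqref{eq:noise} and \eqref{eq:iso} give
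\[
(a-o(1))\lambda\sqrt B\le\langle\epsilon',Y\beta\rangle-\langle Yh,Y\beta\rangle\le o(1)\,\lambda\sqrt B+(1+o(1))\nu\|h\| .
\]
Letting $a\to1$ proves (a).

(b) By Theorems~\ref{thm:unit}(b) and~\ref{thm:weights}(b), whp there are an $s$-sparse $\theta$ and $h\in\ker\Phi$ with $\alpha:=\|\tD\theta\|_1-\|\tD(\theta+h)\|_1>0$. Take $\theta^*=A\theta$. For any $\lambda>0$, a solution of \eqref{eq:lasso} satisfies $\|\tD\hat\theta\|_1\le\|\tD(\hat\theta+Ah)\|_1$. The triangle inequality then gives $2\|\tD(\hat\theta-\theta^*)\|_1\ge A\alpha$. Let $A\to\infty$.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:kappa}}
\begin{proof}
By Lemma~\ref{lem:pendant}, whp there is a pendant star with $\lfloor\log p/(2\log\log p)\rfloor$ vertices. Its root $v$ gives $\sigma_{\max}^2(D)\ge\|D\one_v\|^2=\deg v$. By the same lemma, whp there is a pendant path with $k=\lfloor\log p/(2+2\gamma)\rfloor$ vertices. Let $f$ equal $i$ at its $i$th vertex, counted from the root, and zero elsewhere. Then $\|Df\|^2=k$ and $\|\Pi f\|^2\ge(1-o(1))k^3/3$. So the smallest nonzero singular value of $D$ is at most $2/k$, and the claim follows.
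\end{proof}

\end{document}
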